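# The Price of an Unknown Manipulation Graph in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, agents change their features in order to be accepted by a published classifier. The *strategic loss* of Lechner and Urner charges a classifier for its errors and for the manipulations it induces, relative to a graph of feasible manipulations. We study agnostic learning under this loss when nothing is known about the graph and each agent reveals one response to one classifier. We show that the price of not knowing the graph is exactly a factor of $e/(e-1)\approx1.582$. For every hypothesis class, a number of agents polynomial in $1/\epsilon$ and in the primal and dual VC-dimensions suffices to reach $e/(e-1)$ times the optimal loss, plus $\epsilon$. Every smaller factor requires exponentially many agents for some classes, and superpolynomially many for linear classifiers. This holds even if the graph has bounded degree and the agents minimize a fixed cost function. More generally, if the benchmark's losses on positive and negative agents are weighted by $a$ and $b$, then polynomially many agents suffice exactly when $a(1-e^{-b/a})\ge1$. Lastly, we show that the factor $1$ is attainable for every VC-class, either with exponentially many agents or by showing each agent a second classifier.

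## 1 Introduction

An institution that publishes a decision rule rarely knows what people are able to do about it. A lender sees the application that was submitted, but not the other applications that the same person could have submitted. The operator of a spam filter sees the message that got through, but not the variant that would have been sent against a different filter. Each person faces one rule and reveals one reaction.

The feasible reactions are commonly described by a *manipulation graph*, in which an edge $x\to x'$ means that an individual with features $x$ can present as $x'$ (Zhang and Conitzer 2021). Lechner and Urner (2022) proposed the *strategic loss* as a learning objective for this model and showed that every VC-class is learnable under it when the graph is known. They also began the study of unknown graphs. Their approach is to learn the graph first, which requires a restricted class of candidate graphs and samples that reveal entire neighborhoods. This leaves a basic question open. If nothing is known about the graph, no hypothesis is perfect, and only actual responses are observed, how close can a learner get to the best hypothesis in its class?

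In this work, we show that the answer is a factor of $e/(e-1)$. This factor can be reached with polynomially many agents and without estimating the graph. For finite classes, it is reached at the usual rate of non-strategic agnostic learning. For every smaller factor, the worst-case number of agents is exponential in the dimension of the class. The barrier is information-theoretic, and the same constant separates polynomial from superpolynomial sample complexity for linear classifiers.

Both bounds come from the fact that responses provide one-sided evidence. If an unqualified agent presents as $z$, then every hypothesis that accepts $z$ would have been fooled by this agent. A hypothesis that rejects $z$ might have been fooled in some other way. Our learner extracts as much as possible from this evidence, and our lower bound shows that everything else about the graph can be hidden.

### 1.1 Related work

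The model of agents who best respond to a classifier is due to Hardt et al. (2016). Zhang and Conitzer (2021) showed that VC-classes need not be learnable with respect to the classification error after best responses. The strategic loss avoids this because it is a one-sided adversarial loss, so that the methods of Montasser, Hanneke, and Srebro (2019) apply. The optimal sample complexity of adversarially robust learning was recently determined (Montasser 2026; Hanneke and Shaeiri 2026). All of these learners need the manipulation or perturbation sets of their training points.

Several works treat unknown graphs. Lechner, Urner, and Ben-David (2023) use the strategic loss and estimate the graph, within a class of candidates, from batches of unlabeled responses. Cohen et al. (2024) assume a finite class of candidate graphs of degree at most $k$, and their agnostic guarantee loses a factor of $k$. Ahmadi, Yang, and Zhang (2024) treat finite graph classes in the online setting. The model closest to ours is that of Shao, Blum, and Montasser (2023), who use no candidate graphs. Their results are for finite hypothesis classes in the realizable case, and they name the agnostic case as an open direction. The last three works measure classification error, which we compare with the strategic loss in Section 2.3. For adversarial robustness with unknown perturbations, Montasser, Hanneke, and Srebro (2021) allow repeated attacks on the same example, and finite Littlestone dimension is nevertheless necessary in their model.

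We build on several known ideas. Weighted votes with a shifted threshold were used for strategic classification by Ahmadi, Blum, and Yang (2023). The density $1/\theta$ on $[1/e,1]$ appears in prior-free pricing (Bergemann and Schlag 2008). Measuring a version space by its behavior on random samples is an idea used in prediction with abstention (Goel et al. 2023; Yu and Blanchard 2026). Sparsifying a vote through the dual VC-dimension is due to Moran and Yehudayoff (2016). Our lower bound combines the triangular graph from online matching (Karp, Vazirani, and Vazirani 1990) with the orthogonality argument for statistical queries (Blum et al. 1994). Its transfer to linear classifiers uses low-degree polynomials for periodic functions, as in Aspnes et al. (1994) and Daniely (2016).

### 1.2 Overview on contributions

Section 2 introduces the model. Let $d$ and $d^*$ be the VC-dimension and the dual VC-dimension of a class $\mathcal H$, and let $\mathrm{opt}$ be its optimal strategic loss.

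**Learning without the graph.** For every graph, expected loss $\frac{e}{e-1}\mathrm{opt}+\epsilon$ is attainable with $\mathrm{poly}(d,d^*,1/\epsilon)$ agents (Theorem 2). For finite classes, $O(\log|\mathcal H|/\epsilon^2)$ agents suffice (Theorem 1).

**Optimality of the factor.** Every smaller factor requires $\Omega(2^{n/2})$ agents for a class with $d,d^*,\log|\mathcal H|=O(n)$. It also requires superpolynomially many agents for linear classifiers (Theorem 3).

**The full trade-off.** Our upper and lower bounds meet along the whole curve $a(1-e^{-b/a})=1$, where $a$ and $b$ weight the benchmark's losses on positive and negative agents.

**Removing the factor.** Expected loss $\mathrm{opt}+\epsilon$ is attainable with $(1/\epsilon)^{O(d)}$ agents (Theorem 4). Polynomially many suffice if each agent responds to two classifiers (Theorem 5).

The proofs are given in Appendix B.

## 2 Setup

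### 2.1 Basic Learning Theoretic Notions

Let $\mathcal X$ be a domain, let $P$ be a distribution over $\mathcal X\times\{0,1\}$, and let $P_{\mathcal X}$ be its marginal. To avoid questions of measurability we take $\mathcal X$ to be countable, for example $\mathbb Q^D$. None of our bounds depends on its size.

We identify a classifier $f:\mathcal X\to\{0,1\}$ with the set of points that it accepts. A *score* is a function $p:\mathcal X\to[0,1]$ with finitely many values, and $[p\ge\theta]$ is the classifier $\{x:p(x)\ge\theta\}$. For a measure $\mu$ and a function $q$ we write $\mu(q)=\sum_x\mu(x)q(x)$.

For a class $\mathcal H$ of classifiers, $d$ denotes its VC-dimension. The dual VC-dimension $d^*$ is the VC-dimension of the family of sets $\{h\in\mathcal H:h(x)=1\}$, $x\in\mathcal X$. If either dimension is $0$, we replace it by $1$. One always has $d^*<2^{d+1}$ (Assouad 1983). For linear classifiers in dimension $D$, both are at most $D+1$. The standard results that we use are stated in Appendix A.

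### 2.2 Strategic Classification with an Unknown Graph

A manipulation graph is an arbitrary directed graph $(\mathcal X,\to)$. We write $B(x)=\{x\}\cup\{x':x\to x'\}$.

**Definition 1** (Lechner and Urner 2022)**.** A classifier $f$ has *strategic loss* $1$ on $(x,y)$ if $f(x)\ne y$, or if $f(x)=0$ and $f\cap B(x)\neq\emptyset$. Otherwise its loss is $0$.

Separating the two labels, the expected strategic loss is $\mathcal L(f)=\mathcal L^+(f)+\mathcal L^-(f)$, where
$$\mathcal L^+(f)=P[y=1,\ f(x)=0],\qquad \mathcal L^-(f)=P[y=0,\ f\cap B(x)\ne\emptyset].$$
The first term counts qualified agents who are rejected unless they manipulate. The second counts unqualified agents who can get accepted.

**Definition 2.** A *response rule* assigns a report $r(x,f)$ to every point $x$ and classifier $f$. If $f(x)=1$ or $f\cap B(x)=\emptyset$, then $r(x,f)=x$. Otherwise $r(x,f)$ is an element of $f\cap B(x)$, possibly chosen at random.

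The standard example is induced by a cost function. There, $x\to x'$ if the move costs at most the benefit of acceptance, and an agent moves to the cheapest accepted neighbor.

The learner knows only $\mathcal H$. The graph, the response rule and $P$ are fixed and unknown. In round $t$, the learner publishes a classifier $f_t$, a fresh agent $(x_t,y_t)\sim P$ arrives, and the learner observes $(r(x_t,f_t),y_t)$. At the end it outputs a classifier $\hat f$. The learner may be randomized, and its classifiers need not belong to $\mathcal H$.

**Definition 3.** For $a,b>0$, let $m_{a,b}(\mathcal H,\epsilon)$ be the least number of agents with which some learner guarantees
$$\mathbb E\,\mathcal L(\hat f)\le\inf_{h\in\mathcal H}\big(a\,\mathcal L^+(h)+b\,\mathcal L^-(h)\big)+\epsilon$$
for every graph, response rule and distribution.

The case $a=b=\alpha$ asks for expected loss at most $\alpha\cdot\mathrm{opt}+\epsilon$. We will see that the deciding condition is
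$$a\,(1-e^{-b/a})\ge1. \tag{$\star$}$$
For $a=b=\alpha$, it reads $\alpha\ge e/(e-1)$.

Nobody moves when the learner accepts everyone, so the learner can obtain unmanipulated samples from $P$. It can estimate $\mathcal L^+(f)$ from such samples, and $\mathcal L^-(f)$ by publishing $f$. A guarantee in expectation therefore yields one with probability $1-\delta$, at an additional error of $O(\epsilon)$: run the learner $O(\log(1/\delta)/\epsilon)$ times and keep the output with the best estimate.

### 2.3 Comparison with Alternative Formalisms

Our conclusions are unaffected by several common changes to the model. The upper bounds use only the reports and labels of *accepted* agents. Their proofs also apply verbatim to personalized manipulations (Shao, Blum, and Montasser 2023), where the set $B$ is drawn together with the agent. The lower bounds hold for cost-induced responses, even if the learner sees the original features $x_t$ before choosing $f_t$.

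The classification error of $f$ after agents respond is at most $\mathcal L(f)$. Our upper bounds thus also control this error, although the benchmark remains the strategic loss. In our lower bound, positive agents cannot move. The two losses then coincide, so the lower bound applies to both.

## 3 Learnability with an Unknown Manipulation Graph

### 3.1 Warm up: Finite Classes

Let $\nu(A)=P[y=1,\ x\in A]$, so that $\mathcal L^+(f)=\nu(1-f)$. For a published classifier $f$, let
$$\rho_f(A)=\Pr[y=0,\ r(x,f)\in A\cap f].$$
This measure describes the reports of the negative agents who get accepted.

**Observation 1.** *The measure $\rho_f$ is supported on $f$ and has total mass $\mathcal L^-(f)$. For every classifier $h$, we have $\rho_f(h)\le\mathcal L^-(h)$.*

Publishing one classifier thus gives a lower bound on the loss of all others. We will collect such evidence in several ways, so we give the common pattern a name.

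**Definition 4.** A *probe* is a fixed randomized experiment that takes a score $p$, uses one fresh agent, and returns either a point of $\mathcal X$ or nothing. Let $\mu_p(A)$ be the probability that it returns a point of $A$. For $q:\mathcal X\to[0,1]$ and a measure $\mu$ of mass at most $1$, define the *linear surrogate*
$$\Lambda(q,\mu)=a\,\nu(1-q)+b\,\mu(q).$$

Let $\theta_0=e^{-b/a}$. The *threshold probe* draws $\theta$ from the probability density $a/(b\theta)$ on $[\theta_0,1]$ and publishes $[p\ge\theta]$. It returns the agent's report if the agent is negative and accepted.

**Lemma 1.** *Assume $(\star)$ and use the threshold probe. For every score $p$ and every classifier $h$,*
$$\Lambda(h,\mu_p)\le a\mathcal L^+(h)+b\mathcal L^-(h)\qquad\text{and}\qquad \mathbb E_{\theta\sim\mathrm{Unif}[\theta_0,1]}\,\mathcal L([p\ge\theta])\le\Lambda(p,\mu_p).$$

It therefore suffices to find a score whose surrogate loss is small on the reports that it provokes itself. For a finite class, exponential weights finds such a score.

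**Theorem 1.** *Assume $(\star)$. Every class with $2\le|\mathcal H|<\infty$ satisfies*
$$m_{a,b}(\mathcal H,\epsilon)\le2\left\lceil\frac{(a+b)^2\ln|\mathcal H|}{2\epsilon^2}\right\rceil.$$

### 3.2 Classes of Finite VC-Dimension

The usual way to handle an infinite class is to replace it with a finite cover with respect to $P_{\mathcal X}$. This does not preserve the strategic loss.

**Example 1.** Let $\mathcal H$ consist of the thresholds $h_t=\{x\in\mathbb Q:x\ge t\}$. Suppose that positive agents lie at or above $t^*$, and that negative agents lie below $t^*$ and can move to every point below $t^*$. Then $\mathcal L(h_{t^*})=0$. Every $h_t$ with $t<t^*$ fails on all negative agents, even if it differs from $h_{t^*}$ only on a set of probability zero.

Shrinking a classifier never increases $\mathcal L^-$, which suggests representing a group of hypotheses by their intersection. The difficulty is to choose groups whose intersections are not too small. We do so at random.

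Fix $\eta$ such that $1/\eta\ge2$ is an integer. Let $M\ge2$ be the least integer with $d\log_2(M+1)\le\eta M$. For $V\subseteq\mathcal H$ and a sequence $S$ of points, let $V|_S$ be the set of label patterns that $V$ realizes on $S$. The empty sequence has one pattern.

**Definition 5.** Let $V\subseteq\mathcal H$ be non-empty. Draw $i$ uniformly from $\{0,\dots,M-1\}$, then $S\sim P_{\mathcal X}^i$, and then $\sigma$ uniformly from $V|_S$. Let $V_{S,\sigma}=\{h\in V:h|_S=\sigma\}$. The resulting *random core* of $V$ and its *disagreement region* are
$$c_{S,\sigma}=\bigcap_{h\in V_{S,\sigma}}h,\qquad \mathrm{Dis}_{S,\sigma}=\Big(\bigcup_{h\in V_{S,\sigma}}h\Big)\setminus c_{S,\sigma}.$$
The *potential* of $V$ is $\Phi(V)=\mathbb E_S\ln\big|V|_S\big|$.

**Example 2.** Let $\mathcal X$ be infinite and let $V$ consist of the complements of single points. There are $i+1$ patterns on $i$ distinct points. The core of the all-ones pattern contains only the sample itself. Each of the other $i$ patterns determines its hypothesis and has an empty disagreement region. So a uniformly random pattern usually has a large core, although the pattern suggested by positive data does not.

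The same happens in every VC-class.

**Lemma 2.** *Let $V'\subseteq V\subseteq\mathcal H$ be non-empty, and draw $(S,\sigma)$ for $V$ as in Definition 5. Then $0\le\Phi(V)\le d\ln(M+1)$, and*
$$\mathbb E\,P_{\mathcal X}(\mathrm{Dis}_{S,\sigma})\le\eta,\qquad \Pr\big[\sigma\notin V'|_S\big]\le\Phi(V)-\Phi(V').$$

A second difficulty is that reports depend on the published classifier, and hence on the samples used to build it. They might refute the patterns on those particular samples and no others. To overcome this, we build a new score for every agent that we probe.

Let $R=\lceil C^2d^*/\eta^2\rceil$, where $C$ is the constant from Appendix A. Let $Q_V$ be the distribution of the average of $R$ independent random cores of $V$. For a given probe, let $\bar\mu_V=\mathbb E_{p\sim Q_V}\,\mu_p$. The next lemma says that either these scores are good, or their reports refute enough hypotheses to lower the potential.

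**Lemma 3.** *Fix a probe. Let $V'\subseteq V\subseteq\mathcal H$ be non-empty, and suppose that $\Lambda(h,\bar\mu_V)\le\tau$ for all $h\in V'$. Then*
$$\mathbb E_{p\sim Q_V}\,\Lambda(p,\mu_p)\le\tau+(a+b)\big(\eta+\Phi(V)-\Phi(V')\big).$$

We now describe the learner. A *trial* with a score $p$ draws one unmanipulated sample $(x,y)$ and runs the probe on $p$ to obtain $z$. It produces the function
$$\lambda(q)=a\,y\,(1-q(x))+b\,q(z),$$
where $q(z)=0$ if the probe returns nothing. For every fixed $q$, we have $\mathbb E\lambda(q)=\Lambda(q,\mu_p)$. Set
$$T=\left\lceil\frac{3d\ln(M+1)}{\eta^2}\right\rceil,\qquad n_0=\left\lceil\frac{C^2(d+\ln(2T/\eta))}{\eta^2}\right\rceil.$$

**Procedure Prune.** The input is a non-empty class $U\subseteq\mathcal H$ and a probe. Start with $V_1=U$ and $\tau_1=0$. For $t=1,\dots,T$:

1. Draw $n_0$ independent scores from $Q_{V_t}$, using fresh samples, and run one trial with each. Let $\hat\Lambda_t$ be the average of the resulting functions.
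2. Let $\tau_{t+1}$ be the least non-negative multiple of $(a+b)\eta$ for which the following set is non-empty:
$$V_{t+1}=\Big\{h\in U:\ \max_{s\le t}\hat\Lambda_s(h)\le\tau_{t+1}\Big\}.$$

Finally, draw $t$ uniformly from $\{1,\dots,T\}$ and return a fresh score $p\sim Q_{V_t}$.

Write $\mathrm{diam}(U)=\sup_{h,h'\in U}P_{\mathcal X}[h\ne h']$.

**Lemma 4.** *For all $a,b>0$ and every probe, Prune uses $\tilde O(d^3d^*/\eta^7)$ agents. Its output satisfies*
$$\mathbb E\,\Lambda(p,\mu_p)\le\inf_{h\in U}\sup_{p'}\Lambda(h,\mu_{p'})+6(a+b)\eta,$$
*where the supremum ranges over all scores. Moreover, $\mathbb E\,P_{\mathcal X}\big(p(1-p)\big)\le\mathrm{diam}(U)+\eta$.*

Together with Lemma 1, this gives our main upper bound.

**Theorem 2.** *Assume $(\star)$. For every class $\mathcal H$ of finite VC-dimension and every $\epsilon\in(0,1)$,*
$$m_{a,b}(\mathcal H,\epsilon)=\tilde O\!\left(d^3d^*\Big(\frac{a+b}{\epsilon}\Big)^{7}\right).$$
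*In particular, $\tilde O(d^3d^*/\epsilon^7)$ agents suffice for expected strategic loss $\frac e{e-1}\mathrm{opt}+\epsilon$ under an arbitrary unknown manipulation graph.*

Condition $(\star)$ holds for $a=1+\epsilon$ and $b=a\ln(a/\epsilon)$. It also holds for $a=1/\epsilon$ and $b=1/(1-\epsilon)$. So if an optimal hypothesis incurs loss on only one of the two labels, polynomially many agents suffice for loss $\mathrm{opt}+O(\epsilon)$.

## 4 Optimality of the Factor $e/(e-1)$

Condition $(\star)$ entered our analysis through one particular way of rounding a score. We now show that it constrains every learner with polynomial sample complexity.

**Theorem 3.** *Let $a,b>0$ satisfy $a(1-e^{-b/a})<1$. There are constants $\epsilon,c>0$, depending only on $a$ and $b$, such that the following hold.*

1. *For every $n\geq 2$ there is a class $\mathcal H_n$ with $|\mathcal H_n|<2^n$, $d\le n$ and $d^*=O(n)$ such that*
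$$m_{a,b}(\mathcal H_n,\epsilon)\ge c\,2^{n/2}-1.$$
2. *For all sufficiently large $D$, the class $\mathrm{Lin}_D$ of linear classifiers on $\mathbb Q^D$ satisfies*
$$m_{a,b}(\mathrm{Lin}_D,\epsilon)\ge\exp\!\big(c\,(\log D/\log\log D)^2\big).$$

*Both bounds hold for graphs whose out-degree is bounded in terms of $a$ and $b$, with cost-induced responses, and for learners who see $x_t$ before choosing $f_t$.*

The construction has $K$ layers of points, with equally many positive agents in each. There are also $K$ equally likely types of negative agents. Type $i$ can reach a few random points in each layer $j\ge i$, and prefers higher layers. A classifier unrelated to the hidden structure cannot accept a noticeable part of layer $j$ without admitting almost all negative agents of types $1,\dots,j$. It is therefore essentially no better than a constant classifier.

The hidden hypothesis accepts a fraction $\min(1,k/j)$ of layer $j$. The first $k$ types have all their neighbors inside it, and the other types have all their neighbors outside it. Among the negative agents who report in layer $j$, the first $k$ types also make up a fraction of almost exactly $\min(1,k/j)$. The reports thus look uniform and do not reveal the hypothesis. For $k\approx K/e$, its loss is about $1-1/e$ times that of a constant classifier.

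With a known graph, empirical risk minimization learns $\mathcal H_n$ with factor $1$ from $O(n/\epsilon^2)$ samples. The exponential cost is thus entirely due to the unknown graph. Theorems 2 and 3 also settle the case of linear classifiers.

**Corollary 1.** *For fixed $a,b>0$, the sample complexity $m_{a,b}(\mathrm{Lin}_D,\epsilon)$ is bounded by a polynomial in $D$ and $1/\epsilon$ if and only if $a(1-e^{-b/a})\ge1$.*

## 5 Removing the Factor

The lower bound is quantitative, and finite VC-dimension still suffices for agnostic learnability.

**Theorem 4.** *For every class of finite VC-dimension and every $\epsilon\in(0,1/2]$, we have $m_{1,1}(\mathcal H,\epsilon)\le(1/\epsilon)^{O(d)}$.*

Hence, for every fixed factor $1\le\alpha<e/(e-1)$ and every sufficiently small fixed $\epsilon$, the worst-case sample complexity over classes of VC-dimension at most $d$ is $2^{\Theta(d)}$.

Our last result identifies the information that the learner lacks. It is enough to know whether the same agent would also have passed one stricter classifier.

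**Theorem 5.** *Suppose that the learner may show two classifiers to the same agent and observe the response to each. Then, for every class of finite VC-dimension, $\mathrm{poly}(d,d^*,1/\epsilon)$ agents suffice for $\mathbb E\,\mathcal L(\hat f)\le\mathrm{opt}+\epsilon$.*

## 6 Conclusion

We determined the best approximation factor for the strategic loss that can be reached from polynomially many responses under an arbitrary unknown manipulation graph. The factor $e/(e-1)$ requires no model of the agents' capabilities. Improving on it in general requires exponentially more data, further assumptions, or counterfactual responses.

Our results concern sample complexity only. The learners are improper, are not computationally efficient, and are not charged for their losses during training. We have not optimized the polynomial in Theorem 2, including its dependence on $d^*$. For linear classifiers below the threshold, a gap remains between the quasi-polynomial lower bound and the exponential upper bound.

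## A Statistical Learning Theory Basics

We use four standard facts. The first two can be found in Shalev-Shwartz and Ben-David (2014, Chapter 6).

**Sauer's lemma.** A class of VC-dimension at most $d$ realizes at most $(m+1)^d$ patterns on $m$ points. For $m\ge d$, it realizes at most $(em/d)^d$.

**Uniform convergence.** There is a universal constant $C$ with the following property. Take a family of events of VC-dimension at most $v$, where $v\ge1$, and $m$ i.i.d. samples. The largest deviation between an empirical frequency and its probability has expectation at most $C\sqrt{v/m}$. With probability at least $1-\delta$, it is at most $C\sqrt{(v+\ln(1/\delta))/m}$.

**Nets** (Blumer et al. 1989, applied to symmetric differences)**.** Let $\xi\in(0,1/2]$. With probability at least $1-\delta$, a sample of size $O((d\log(1/\xi)+\log(1/\delta))/\xi)$ from $P_{\mathcal X}$ has the following property: any two hypotheses that agree on it disagree with probability at most $\xi$.

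**Exponential weights** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2)**.** For a finite class $\mathcal H$ and a horizon $T$, one can choose distributions $\pi_t$ on $\mathcal H$, each depending only on $\lambda_1,\dots,\lambda_{t-1}$, such that for every sequence $\lambda_t:\mathcal H\to[0,c]$,
$$\sum_{t=1}^T\mathbb E_{h\sim\pi_t}\lambda_t(h)\le\min_{h\in\mathcal H}\sum_{t=1}^T\lambda_t(h)+c\sqrt{\tfrac T2\ln|\mathcal H|}.$$

## B Proofs

### Proof of Observation 1

The measure $\rho_f$ is supported on $f$ by definition. An agent's report lies in $f$ exactly when $f\cap B(x)\ne\emptyset$, which gives the total mass. The report always lies in $B(x)$, so a report in $h$ implies $h\cap B(x)\ne\emptyset$. ∎

### Proof of Lemma 1

We have $\int_{\theta_0}^1\frac a{b\theta}\,d\theta=1$ and
$$\mu_p=\int_{\theta_0}^1\frac a{b\theta}\,\rho_{[p\ge\theta]}\,d\theta.$$
Observation 1 therefore gives $\mu_p(h)\le\mathcal L^-(h)$. This proves the first claim.

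By the same observation, $\rho_{[p\ge\theta]}(p)\ge\theta\,\mathcal L^-([p\ge\theta])$. Hence
$$b\,\mu_p(p)\ge a\int_{\theta_0}^1\mathcal L^-([p\ge\theta])\,d\theta.$$
Since $1-p(x)=\int_0^1\mathbb 1[p(x)<\theta]\,d\theta$, we also have
$$a\,\nu(1-p)\ge a\int_{\theta_0}^1\mathcal L^+([p\ge\theta])\,d\theta.$$
Adding these inequalities gives
$$\Lambda(p,\mu_p)\ge a(1-\theta_0)\;\mathbb E_{\theta\sim\mathrm{Unif}[\theta_0,1]}\mathcal L([p\ge\theta]),$$
and $a(1-\theta_0)\ge1$ by $(\star)$. ∎

### Proof of Theorem 1

Run exponential weights for $T=\lceil(a+b)^2\ln|\mathcal H|/(2\epsilon^2)\rceil$ steps. In step $t$, let $p_t=\mathbb E_{h\sim\pi_t}h$, and obtain $\lambda_t$ from a trial with $p_t$ and the threshold probe. Each trial uses two agents.

The function $\lambda_t$ is affine and takes values in $[0,a+b]$. So for every $h\in\mathcal H$,
$$\frac1T\sum_t\lambda_t(p_t)\le\frac1T\sum_t\lambda_t(h)+\epsilon.$$
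Given the past, $\lambda_t(p_t)$ has expectation $\Lambda(p_t,\mu_{p_t})$ and $\lambda_t(h)$ has expectation $\Lambda(h,\mu_{p_t})$. The first part of Lemma 1 yields
$$\mathbb E\,\frac1T\sum_t\Lambda(p_t,\mu_{p_t})\le a\mathcal L^+(h)+b\mathcal L^-(h)+\epsilon.$$
Output $[p_t\ge\theta]$ for uniformly random $t\in\{1,\dots,T\}$ and $\theta\in[\theta_0,1]$. The second part of Lemma 1 completes the proof. ∎

### Proof of Lemma 2

The bounds on $\Phi$ follow from Sauer's lemma.

Let $x_1,\dots,x_M$ be i.i.d. from $P_{\mathcal X}$. Let $Z_i$ be the number of patterns of $V$ on $(x_1,\dots,x_i)$, so that $Z_0=1$. A pattern on the first $i$ points has two extensions to $x_{i+1}$ if $x_{i+1}$ lies in its disagreement region, and one extension otherwise. The fraction of patterns whose disagreement region contains $x_{i+1}$ is therefore $Z_{i+1}/Z_i-1$. Using $u-1\le\log_2u$ for $u\in[1,2]$, we get
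$$\mathbb E\,P_{\mathcal X}(\mathrm{Dis}_{S,\sigma})=\frac1M\sum_{i=0}^{M-1}\mathbb E\Big[\frac{Z_{i+1}}{Z_i}-1\Big]\le\frac{\mathbb E\log_2Z_M}M\le\frac{d\log_2(M+1)}M\le\eta.$$
Finally, the inequality $1-u\le-\ln u$ gives
$$\Pr\big[\sigma\notin V'|_S\big]=\mathbb E_S\left[1-\frac{\big|V'|_S\big|}{\big|V|_S\big|}\right]\le\Phi(V)-\Phi(V').\qquad∎$$

### Proof of Lemma 3

For each pair $(S,\sigma)$ with $\sigma\in V|_S$, fix a hypothesis $h_{S,\sigma}\in V_{S,\sigma}$. Choose it in $V'$ whenever $\sigma\in V'|_S$. These choices are used only in the analysis. Define the deterministic function $q=\mathbb E_{S,\sigma}\,h_{S,\sigma}$.

The surrogate $\Lambda(\cdot,\bar\mu_V)$ is affine and takes values in $[0,a+b]$. By the assumption on $V'$ and Lemma 2,
$$\Lambda(q,\bar\mu_V)=\mathbb E\,\Lambda(h_{S,\sigma},\bar\mu_V)\le\tau+(a+b)\big(\Phi(V)-\Phi(V')\big). \tag{1}$$

Now draw independent pairs $(S_1,\sigma_1),\dots,(S_R,\sigma_R)$ and set
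$$p=\frac1R\sum_{j=1}^Rc_{S_j,\sigma_j},\qquad g=\frac1R\sum_{j=1}^Rh_{S_j,\sigma_j}.$$
Then $p\sim Q_V$, and $p\le g$ pointwise. We have $h_{S,\sigma}\setminus c_{S,\sigma}\subseteq\mathrm{Dis}_{S,\sigma}$ and $\nu\le P_{\mathcal X}$, so Lemma 2 gives
$$\mathbb E\,\nu(1-p)\le\nu(1-q)+\eta. \tag{2}$$

The hypotheses $h_{S_j,\sigma_j}$ are i.i.d. elements of $\mathcal H$. For each $x$, the value $g(x)$ is the empirical frequency of the event $\{h:h(x)=1\}$, and $q(x)$ is its probability. Uniform convergence for the dual class gives
$$\mathbb E\sup_x|g(x)-q(x)|\le C\sqrt{d^*/R}\le\eta.$$
Because this bound is uniform in $x$, we can integrate it against $\mu_p$, however that measure depends on $p$. As $\mu_p$ has mass at most $1$ and $q$ is deterministic,
$$\mathbb E\,\mu_p(p)\le\mathbb E\,\mu_p(g)\le\mathbb E\,\mu_p(q)+\eta=\bar\mu_V(q)+\eta. \tag{3}$$
By (2) and (3), $\mathbb E\Lambda(p,\mu_p)\le\Lambda(q,\bar\mu_V)+(a+b)\eta$. Now apply (1). ∎

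### Proof of Lemma 4

Drawing a score uses at most $RM$ agents, so the total number is at most $Tn_0(RM+2)+RM$. We have $M=\tilde O(d/\eta)$, $R=O(d^*/\eta^2)$ and $T,n_0=\tilde O(d/\eta^2)$. This gives the stated count.

Write $c=a+b$ and
$$v=\inf_{h\in U}\sup_{p'}\Lambda(h,\mu_{p'}),\qquad \Psi(V)=\mathbb E_{p\sim Q_V}\Lambda(p,\mu_p)\in[0,c].$$
The output of Prune satisfies $\mathbb E\Lambda(p,\mu_p)=\mathbb E\frac1T\sum_t\Psi(V_t)$.

*Accuracy of the estimates.* Given the history before stage $t$, the $n_0$ trials of that stage are i.i.d., and $\hat\Lambda_t(h)$ has expectation $\Lambda(h,\bar\mu_{V_t})$. As $h$ ranges over $\mathcal H$, the indicators $y(1-h(x))$ and $h(z)$ each form a family of VC-dimension at most $d$. By uniform convergence and a union bound, with probability at least $1-\eta$,
$$|\hat\Lambda_t(h)-\Lambda(h,\bar\mu_{V_t})|\le c\eta\qquad\text{for all }t\le T\text{ and }h\in\mathcal H. \tag{4}$$
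Assume (4). Since $\bar\mu_{V_t}$ is a mixture of measures $\mu_{p'}$, every $h\in U$ satisfies $\hat\Lambda_t(h)\le\sup_{p'}\Lambda(h,\mu_{p'})+c\eta$ for all $t$. The minimality of $\tau_t$ implies $\tau_t\le v+2c\eta$ for all $t\le T+1$.

*Counting stages.* The sequence $\tau_t$ is non-decreasing and takes values in $\{0,c\eta,\dots,c\}$. Call stage $t$ *quiet* if $\tau_{t+1}=\tau_t$. At most $1/\eta$ stages are not quiet, so the quiet stages form at most $1/\eta+1$ runs of consecutive stages.

In a quiet stage we have $V_{t+1}\subseteq V_t$. By (4), every $h\in V_{t+1}$ satisfies $\Lambda(h,\bar\mu_{V_t})\le v+3c\eta$. Lemma 3 holds for all pairs of sets meeting its assumptions, so we may apply it to the realized pair $V_{t+1}\subseteq V_t$:
$$\Psi(V_t)\le v+4c\eta+c\big(\Phi(V_t)-\Phi(V_{t+1})\big).$$
Within each run, the potential differences sum to at most $d\ln(M+1)$. For the remaining stages we use $\Psi\le c$. Thus
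$$\frac1T\sum_{t=1}^T\Psi(V_t)\le v+4c\eta+c\,\frac{(1/\eta+1)\,d\ln(M+1)+1/\eta}T\le v+5c\eta.$$
The event that (4) fails adds at most $c\eta$ to the expectation. This proves the first bound.

*The second bound.* Let $p$ be the average of random cores $c_1,\dots,c_R$ of some $V\subseteq U$, with disagreement regions $\mathrm{Dis}_1,\dots,\mathrm{Dis}_R$. Choose $h_j$ among the hypotheses whose intersection is $c_j$. Pointwise,
$$c_i(1-c_j)\le h_i(1-h_j)+\mathbb 1_{\mathrm{Dis}_j}.$$
Averaging over $i,j$ and applying Lemma 2 gives $\mathbb E\,P_{\mathcal X}(p(1-p))\le\mathrm{diam}(U)+\eta$. ∎

### Proof of Theorem 2

Run Prune with $U=\mathcal H$, the threshold probe and $\eta=1/\lceil6(a+b)/\epsilon\rceil$. Output $\hat f=[p\ge\theta]$, where $\theta$ is uniform in $[\theta_0,1]$. By Lemmas 1 and 4,
$$\mathbb E\,\mathcal L(\hat f)\le\mathbb E\,\Lambda(p,\mu_p)\le\inf_{h\in\mathcal H}\big(a\mathcal L^+(h)+b\mathcal L^-(h)\big)+\epsilon.\qquad∎$$

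### Proof of Theorem 3

**Parameters.** Let $\theta_0=e^{-b/a}$ and define $\gamma>0$ by $a(1-\theta_0)=1-8\gamma$. For an integer $K$, set $k=\lfloor\theta_0K\rfloor$, $\beta_j=\min(1,k/j)$ and
$$v_K=\frac aK\sum_{j=1}^K(1-\beta_j)+\frac{bk}K.$$
As $K\to\infty$,
$$v_K\to a\int_{\theta_0}^1\Big(1-\frac{\theta_0}t\Big)dt+b\theta_0=a(1-\theta_0).$$
Fix $K$ such that $1\le k<K$ and $v_K\le1-7\gamma$. Fix an integer $s$ with $(1-\gamma)^s\le\gamma$. These constants depend only on $a$ and $b$. We prove the theorem with $\epsilon=\gamma$.

**The class.** For $j=1,\dots,K$, let layer $j$ be $\mathcal X_j=\{j\}\times\{0,\dots,j-1\}^n$, and let $\pi_j$ be the uniform distribution on it. The domain consists of these layers and of further points $o_1,o_2,\dots$, called *sources*. For $w\in W=\{0,1\}^n\setminus\{0\}$, let $h_w$ reject all sources, and set
$$h_w(j,u)=\mathbb 1\big[(\langle w,u\rangle\bmod j)<k\big].$$
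Let $\mathcal H_n=\{h_w:w\in W\}$. Then $|\mathcal H_n|<2^n$ and $d\le n$. The dual family has at most $1+K^{n+1}$ distinct members, so $d^*=O(n)$.

Under $\pi_j$, the residue of $\langle w,u\rangle$ modulo $j$ is uniform, so $\pi_j(h_w)=\beta_j$. For $w\ne w'$ the two residues are independent. To see this, take a coordinate $i$ with, say, $w_i=1$ and $w'_i=0$. Given the other coordinates of $u$, the second residue is determined and the first is uniform.

The functions $h_w-\beta_j$ are therefore pairwise orthogonal in $L^2(\pi_j)$, and their squared norms are at most $1/4$. For a classifier $f$, define
$$\Delta_j(w,f)=|\pi_j(f\cap h_w)-\beta_j\pi_j(f)|,\qquad\Delta(w,f)=\sum_{j=1}^K\Delta_j(w,f).$$
Bessel's inequality gives $\sum_w\Delta_j(w,f)^2\le1/4$. By Cauchy–Schwarz, for every $f$ and uniformly random $w\in W$,
$$\mathbb E_w\,\Delta(w,f)\le\frac K{2\sqrt{|W|}}\le K2^{-n/2}. \tag{5}$$

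**The instances.** With probability $1/2$ an agent is positive, and is drawn from $\pi_j$ for a uniformly random layer $j$. Otherwise the agent is negative and uniform on $\{o_1,\dots,o_N\}$, where $N$ will be large. Points in the layers have no outgoing edges.

Each source has a *profile*, consisting of a type $i\in\{1,\dots,K\}$ and a list of points. The list has $s$ entries from layer $K$, followed by $s$ entries from layer $K-1$, and so on down to layer $i$. Moving to a listed point costs the position of its first occurrence divided by $Ks+1$. Staying costs $0$, every other move costs $2$, and acceptance is worth $1$. Thus out-degrees are at most $Ks$, and a rejected source moves to the first accepted entry of its list, if there is one.

We use the following distributions over profiles. In each of them the type is uniform, and the entries are independent given the type.

- Under $\Pi_0$, the entries in layer $j$ are drawn from $\pi_j$.
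- Under $\Pi_w$, they are drawn from $\pi_j(\cdot\mid h_w=1)$ if $i\le k$, and from $\pi_j(\cdot\mid h_w=0)$ if $i>k$.

The last conditioning is well defined because $j\ge i>k$ there. A random instance is obtained by drawing $w$ uniformly and giving each of the $N$ sources an independent profile from $\Pi_w$. The other sources have no outgoing edges. Exactly the sources of type at most $k$ can reach $h_w$, so
$$\mathbb E\big[a\mathcal L^+(h_w)+b\mathcal L^-(h_w)\big]=\frac{v_K}2\le\frac{1-7\gamma}2. \tag{6}$$

**One response reveals little.** Fix $f$ and $w$. Let the *outcome* of a profile be its first accepted entry together with that entry's position, or "none" if no entry is accepted. We claim that
$$\mathrm{TV}\big(\text{outcome under }\Pi_0,\ \text{outcome under }\Pi_w\big)\le K^2s^2\Delta(w,f). \tag{7}$$

Put $\varphi_j=\pi_j(f)$ and $\varphi^1_j=\pi_j(f\mid h_w=1)$. For $j>k$, put $\varphi^0_j=\pi_j(f\mid h_w=0)$. We have $\beta_j\ge1/K$ for all $j$, and $1-\beta_j\ge1/K$ for $j>k$. So $\varphi_j^1$ and $\varphi_j^0$ each differ from $\varphi_j$ by at most $K\Delta_j(w,f)$. For $1\le t\le s$, let
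$$A_{j,t}=(1-\varphi_j)^{t-1}\prod_{l>j}(1-\varphi_l)^s.$$
Define $A^1_{j,t}$ and, for $j>k$, $A^0_{j,t}$ in the same way from $\varphi^1$ and $\varphi^0$. All factors lie in $[0,1]$, so each of these differs from $A_{j,t}$ by at most $sK\Delta(w,f)$.

For $z\in f\cap\mathcal X_j$, consider the event that the first accepted entry is the $t$-th entry in layer $j$ and equals $z$. It requires a type $i\le j$. Under $\Pi_0$, its probability is
$$\frac jK\,A_{j,t}\,\pi_j(z).$$
Under $\Pi_w$, if $h_w(z)=1$, only the types $i\le\min(j,k)$ contribute. The probability is then
$$\frac{\min(j,k)}K\,A^1_{j,t}\,\frac{\pi_j(z)}{\beta_j}=\frac jK\,A^1_{j,t}\,\pi_j(z).$$
If $h_w(z)=0$, only the types $k<i\le j$ contribute, and the probability is
$$\frac{j-k}K\,A^0_{j,t}\,\frac{\pi_j(z)}{1-\beta_j}=\frac jK\,A^0_{j,t}\,\pi_j(z).$$
Summed over $j$, $t$ and $z$, the absolute differences are at most $K^2s^2\Delta(w,f)$. The difference for the outcome "none" is bounded by the same sum. Total variation is half the $\ell_1$ distance, so (7) follows.

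**Uncorrelated classifiers have large loss.** For $w\in W\cup\{0\}$, define
$$\tilde{\mathcal L}_w(f)=\mathcal L^+(f)+\tfrac12\,\Pi_w[\text{$f$ accepts some entry of the list}]\in[0,1].$$
Let $j^*$ be the largest $j$ with $\pi_j(f)\ge\gamma$, or $0$ if there is none. In each layer above $j^*$, at least a fraction $1-\gamma$ of the positive agents is rejected. Under $\Pi_0$, each type $i\le j^*$ has an accepted entry with probability at least $1-(1-\gamma)^s\ge1-\gamma$. Hence
$$\tilde{\mathcal L}_0(f)\ge\frac{K-j^*}{2K}(1-\gamma)+\frac{j^*}{2K}(1-\gamma)=\frac{1-\gamma}2.$$
By (7), for every $f$ and every $w\in W$,
$$\tilde{\mathcal L}_w(f)\ge\frac{1-\gamma}2-K^2s^2\Delta(w,f). \tag{8}$$

**Adaptive learners.** Fix a learner that uses $m$ agents and may see $x_t$ before choosing $f_t$. For $w\in W\cup\{0\}$, let $\mathsf I_w$ be the idealized interaction in which each arriving negative agent receives a fresh profile from $\Pi_w$. Note that $\mathsf I_0$ involves no hidden hypothesis.

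For $w\in W$, couple $\mathsf I_0$ and $\mathsf I_w$ as follows. Use the same internal randomness of the learner and the same pairs $(x_t,y_t)$. As long as the histories agree, couple the outcomes optimally. By (7), the two outputs differ with probability at most
$$K^2s^2\sum_{t=1}^m\mathbb E_{\mathsf I_0}\Delta(w,f_t).$$
Apply (8) to the output of $\mathsf I_0$, and then average over $w$ using (5). With $\zeta=K^3s^22^{-n/2}$, we obtain
$$\mathbb E_w\,\mathbb E_{\mathsf I_w}\tilde{\mathcal L}_w(\hat f)\ge\frac{1-\gamma}2-(m+1)\zeta. \tag{9}$$

Now consider the actual random instance, in which profiles are fixed in advance. We may equivalently draw a source's profile when that source first appears. The interaction then coincides with $\mathsf I_w$ unless some source appears twice, which has probability at most $m^2/N$.

Let $\xi_N$ be the total variation distance between $\Pi_w$ and the empirical distribution of the $N$ profiles. There are finitely many profiles, so $\mathbb E\xi_N\to0$ as $N\to\infty$. Accepting a source can only increase the loss, and therefore $\mathcal L(f)\ge\tilde{\mathcal L}_w(f)-\xi_N$ for all $f$ simultaneously. Combining this with (6) and (9) gives
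$$\mathbb E\big[\mathcal L(\hat f)-a\mathcal L^+(h_w)-b\mathcal L^-(h_w)\big]\ge3\gamma-(m+1)\zeta-\frac{m^2}N-\mathbb E\xi_N. \tag{10}$$
If the learner satisfies Definition 3 for $\mathcal H_n$ with $\epsilon=\gamma$, then the left side is at most $\gamma$. Letting $N\to\infty$ gives $m+1\ge2\gamma/\zeta$. This proves part 1.

**Linear classifiers.** Under $\pi_j$, the integer $\langle w,u\rangle$ is a sum of at most $n$ independent variables in $[0,K]$. By Hoeffding's inequality, there is an interval of length $O(\sqrt n)$ that contains it with probability at least $1-\gamma/a$. Let $E_{w,j}$ be the set of integers in this interval whose residue modulo $j$ is less than $k$. The polynomial
$$F_{w,j}(u)=\frac12-\prod_{t\in E_{w,j}}(\langle w,u\rangle-t)^2$$
has degree at most some $\ell=O(\sqrt n)$ that does not depend on $w$ or $j$. At an integer point $u$, it is positive if $\langle w,u\rangle\in E_{w,j}$ and negative otherwise.

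Embed the domain using one coordinate for the sources and one block of coordinates for each layer. The source $o_i$ has value $i$ in the source coordinate and is zero elsewhere. The point $(j,u)$ has all monomials in $u$ of degree at most $\ell$ in block $j$, and is zero elsewhere. This embedding is injective, has integer coordinates, and has dimension at most
$$1+K(n+1)^\ell=\exp(O(\sqrt n\log n)).$$
All other points of the ambient space are isolated and have probability zero.

Let $h'_w$ be the homogeneous linear classifier with weight $-1$ on the source coordinate and with the coefficients of $F_{w,j}$ in block $j$. On the embedded domain, $h'_w\subseteq h_w$, and $\pi_j(h_w\setminus h'_w)\le\gamma/a$ for every $j$. Consequently
$$\mathcal L^-(h'_w)\le\mathcal L^-(h_w),\qquad a\mathcal L^+(h'_w)\le a\mathcal L^+(h_w)+\gamma.$$
Inequality (10) holds for every learner, whichever class it competes with. It therefore remains valid with $h'_w$ in place of $h_w$ and $2\gamma$ in place of $3\gamma$. A learner for linear classifiers with $\epsilon=\gamma$ must then satisfy $m+1\ge\gamma/\zeta=\Omega(2^{n/2})$.

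Given a large $D$, we can choose $n=\Theta((\log D/\log\log D)^2)$ such that the embedding fits into $\mathbb Q^D$. This proves part 2. ∎

### Proof of Corollary 1

If $(\star)$ holds, apply Theorem 2 with $d,d^*\le D+1$. Otherwise, part 2 of Theorem 3 gives a superpolynomial lower bound at a fixed $\epsilon$. ∎

### Proof of Theorem 4

Let $a=b=1$, $\gamma=1/\lceil18/\epsilon\rceil$ and $\eta=\gamma^2$. Draw $O(d\log(1/\gamma)/\gamma^2)$ unmanipulated points, and partition $\mathcal H$ into cells according to the patterns on these points. By Sauer's lemma there are $(1/\gamma)^{O(d)}$ cells. By the fact on nets, with probability at least $1-\gamma$ every cell has diameter at most $\gamma^2$.

Use the probe that publishes $f=[p\ge1-\gamma]$ and returns the report if the agent is negative and accepted. Then $\mu_p=\rho_f$. Observation 1 gives $\sup_{p'}\Lambda(h,\mu_{p'})\le\mathcal L(h)$ for every $h$, as well as
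$$\mathcal L^-(f)\le\mu_p(p)+\gamma.$$
Moreover, $\mathbb 1[p<1-\gamma]\le(1-p)+p(1-p)/\gamma$ pointwise. Integrating against $\nu\le P_{\mathcal X}$ and adding the previous inequality, we obtain
$$\mathcal L(f)\le\Lambda(p,\mu_p)+\gamma+P_{\mathcal X}(p(1-p))/\gamma.$$
Run Prune on each cell $U$, and let $f_U=[p\ge1-\gamma]$ for the returned score. If $\mathrm{diam}(U)\le\gamma^2$, Lemma 4 yields
$$\mathbb E\,\mathcal L(f_U)\le\inf_{h\in U}\mathcal L(h)+12\gamma^2+3\gamma\le\inf_{h\in U}\mathcal L(h)+15\gamma.$$
There are finitely many cells, so for one of them the infimum equals $\mathrm{opt}$.

Finally, estimate every $\mathcal L(f_U)$ with fresh agents and return the classifier with the smallest estimate. By Hoeffding's inequality, $O(d\log(1/\gamma)/\gamma^2)$ agents per cell make the expected largest estimation error at most $\gamma$. The selection thus adds at most $2\gamma$ to the expected loss, and the event that some cell has large diameter adds at most $\gamma$. The expected loss is at most $\mathrm{opt}+18\gamma\le\mathrm{opt}+\epsilon$. Since $d^*<2^{d+1}$, the total number of agents is $(1/\epsilon)^{O(d)}$. ∎

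### Proof of Theorem 5

Let $J=\lceil2/\epsilon\rceil$, $a=1$ and $b=J$. For a score $p$, write $f_i=[p\ge i/J]$, so that $f_1\supseteq\dots\supseteq f_J\supseteq f_{J+1}=\emptyset$. The probe draws $i$ uniformly from $\{1,\dots,J\}$ and shows both $f_i$ and $f_{i+1}$ to one agent. It returns the report to $f_i$ if the agent is negative, is accepted by $f_i$, and is not accepted by $f_{i+1}$.

Let $i(x)$ be the number of indices $i\le J$ with $f_i\cap B(x)\ne\emptyset$. The probe returns a point exactly when $y=0$ and $i=i(x)$, and this point lies in $B(x)\cap f_{i(x)}$. Hence, for every classifier $h$,
$$J\mu_p(h)\le\mathcal L^-(h),\qquad J\mu_p(p)\ge\mathbb E\Big[(1-y)\frac{i(x)}J\Big]=\frac1J\sum_{i=1}^J\mathcal L^-(f_i).$$
At most a fraction $1-p(x)+1/J$ of the classifiers $f_1,\dots,f_J$ reject $x$. So $\frac1J\sum_i\mathcal L^+(f_i)\le\nu(1-p)+1/J$. Together these give
$$\Lambda(h,\mu_p)\le\mathcal L(h),\qquad\frac1J\sum_{i=1}^J\mathcal L(f_i)\le\Lambda(p,\mu_p)+\frac\epsilon2.$$
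Run Prune with $U=\mathcal H$ and $\eta=1/\lceil12(J+1)/\epsilon\rceil$. For the returned score, output $f_i$ with $i$ uniform in $\{1,\dots,J\}$. By Lemma 4, the expected loss is at most $\mathrm{opt}+\epsilon$, and the number of agents is polynomial in $d$, $d^*$ and $1/\epsilon$. ∎
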